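\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\LL}{\operatorname{LLoss}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title{Single-Query Label Inference at the Erd\H{o}s--Moser Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One log-loss score can reveal all $N$ labels of a hidden dataset, provided that the submitted logits are large enough. We ask how large they must be. Measured in units of the resolution of the score, a counting argument requires order $2^N/\sqrt N$, while the best known error-free construction uses order $2^N/N^{1/3}$. We give an explicit polynomial-time attack that uses logits of size $O(2^N\sqrt{\log(2/\delta)/N})$ and fails with probability at most $\delta$ on every labeling. It needs only the $N$ least significant bits of the score. Among attacks with this property it is optimal up to an absolute constant, for every $\delta$ between $2^{-N}$ and $1/4$. Equivalently, we determine the order of the smallest possible maximum of $N$ positive integers whose subset sums occupy a $1-\delta$ fraction of the residues modulo $2^N$. The attack extends to noised scores and to any even number of classes.
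\end{abstract}

\section{Introduction}

Log-loss is a standard way to report the quality of a classifier on data whose labels are kept private. We write it in terms of the logits $z_i=\ln(u_i/(1-u_i))$ of the predicted probabilities $u_i$.

\begin{definition}[Binary log-loss score]
For logits $z\in\mathbb R^N$ and a labeling $\sigma\in\{0,1\}^N$,
\begin{equation}\label{eq:loss}
\LL(z;\sigma)=c(z)-\frac1N\ip z\sigma,
\qquad\text{where } c(z)=\frac1N\sum_i\ln(1+e^{z_i}).
\end{equation}
\end{definition}

Whoever chooses $z$ knows $c(z)$, so a score discloses a subset sum of the logits. Aggarwal et al.~\cite{A21} used this to recover every label from one score, even in the presence of noise of size $\tau$. Their logits are proportional to powers of two and reach order $N\tau 2^N$. They asked whether smaller numbers suffice, and argued that they do not. However, the bound that they invoke is Erd\H{o}s's conjecture on distinct subset sums, which was disproved in 2026~\cite{AB26}. The question is therefore open again. In this paper we study it for adversaries that may fail with a small probability, taken over their own coins.

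\begin{table}[ht]
\centering
\caption{Largest logit of a single-query attack, in units of $N\tau$. A wrapped score retains only the $N$ least significant bits (see Section~\ref{sec:model}). Here $2^{-N}\le\delta\le1/4$.}
\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Score} & \textbf{Failure} & \textbf{Largest logit} & \textbf{Reference}\\ \hline\hline
Full or wrapped & $0$ & $O(2^N)$ & powers of two~\cite{A21}\\ \hline
Full & $0$ & $O(2^N/N^{1/3})$ & Alexeev~\cite{Al26}\\ \hline
Full & $\delta$ & $O(2^N/(\delta\sqrt N))$ & random weights (folklore)\\ \hline
Full or wrapped & $\delta$ & $O(2^N\sqrt{\log(1/\delta)/N})$ & Theorems~\ref{thm:main} and~\ref{thm:noise}\\ \hline
Wrapped & $\delta$ & $\Omega(2^N\sqrt{\log(1/\delta)/N})$ & Theorem~\ref{thm:tight}\\ \hline
Full & $\delta$ & $\Omega(2^N/\sqrt N)$ & Theorem~\ref{thm:count}, after~\cite{E56}\\ \hline
\end{tabular}
\end{table}

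\noindent\textbf{Overview of Our Results.}
Table~\ref{tab} summarizes the bounds. The main result is an explicit sequence of $N$ positive integers, each at most
\[
47\cdot2^N\sqrt{\log_2(16/\delta)/N},
\]
for which all but a $\delta$ fraction of the subsets are determined by their sum modulo $2^N$. The subset can be recovered in polynomial time. We also prove a matching lower bound. There are two kinds of consequence.

\begin{enumerate}
\item[(i)] \emph{Label inference.} For constant failure probability, the optimal logit size under noise $\tau$ is $\Theta(\tau\sqrt N\,2^N)$. Reducing the failure probability to $\delta$ costs our attack a factor $\sqrt{\log(1/\delta)}$, where random weights pay $1/\delta$. The attack uses asymptotically smaller logits than the best error-free construction whenever $\log(1/\delta)=o(N^{1/3})$.

\item[(ii)] \emph{Distinct subset sums.} There are $N$ positive integers of size at most $W_N$ with $(1-o(1))2^N$ subset sums modulo $2^N$ if and only if $W_N\sqrt N/2^N\to\infty$. The construction also limits the methods available for Erd\H{o}s's problem. Suppose that a lower-bound argument still works when an $N^{-C}$ fraction of the subsets collide. Then it cannot improve the Erd\H{o}s--Moser bound $2^N/\sqrt N$ by more than a factor $O_C(\sqrt{\log N})$.
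\end{enumerate}

We do not settle the error-free problem for full scores, which is Erd\H{o}s's problem itself. For full scores and small $\delta$, our upper and lower bounds differ by the factor $\sqrt{\log(1/\delta)}$.

\medskip\noindent\textbf{Overview of Our Techniques.}
\begin{itemize}
\item If many weights are close to $2^N/L$, then the leading bits of a subset sum count how many of them were chosen. We want this count, modulo $L$, to do the work of the $\log_2L$ largest powers of two.
\item To this end we construct $n$ integers that are all congruent to $1$ modulo $L$, and whose subset sums are almost all distinct modulo $2^n-1$. A collision corresponds to a carry that travels through all $n$ binary positions without vanishing.
\item The congruence ties the carry to a simple random walk, and the carry vanishes as soon as the walk meets a multiple of $L$. We show that the walk moves at a constant average rate. Collisions therefore have probability $\exp(-\Omega(n/L^2))$.
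\item The matching lower bound comes from one Fourier coefficient.
\end{itemize}

\section{Problem Definition and Setting}\label{sec:model}

\noindent\textbf{Models of Computation.}
In the \emph{raw} model the logits are integer multiples of a fixed unit, so a query is a vector of weights $w\in\Z^N$. By~\eqref{eq:loss}, the \emph{full score} is equivalent to the integer $\ip w\sigma$. The \emph{wrapped score} is $\ip w\sigma\bmod 2^N$. It idealizes a server with an $N$-bit accumulator, the shortest from which $N$ labels can be read with probability above $1/2$. An attack on wrapped scores is also an attack on full scores.

In the \emph{noised} model the query is any $z\in\mathbb R^N$, and the server may return any number within $\tau$ of $\LL(z;\sigma)$. Predictions are submitted as logits, and running times count bit operations.

\medskip\noindent\textbf{Threat Model.}
The labeling is fixed before the adversary tosses its coins. The adversary knows $N$ and, where relevant, $\tau$. An attack has \emph{failure probability} at most $\delta$ if, for every labeling and every permitted behavior of the server, it outputs the whole labeling with probability at least $1-\delta$. Its \emph{range} is the largest $|w_i|$, or $|z_i|$, that it may submit.

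\medskip\noindent\textbf{Related Work.}
Whitehill~\cite{W18} showed how to exploit log-loss scores in competitions. Aggarwal et al.~\cite{A21} connected noised scores with distinct subset sums, and later treated other losses and several classes~\cite{A22}. These are reconstruction attacks in the sense of Dinur and Nissim~\cite{DN03}.

Let $f(N)$ be the least possible maximum of $N$ positive integers with distinct subset sums. Erd\H{o}s and Moser~\cite{E56} proved $f(N)=\Omega(2^N/\sqrt N)$. Dubroff, Fox and Xu~\cite{DFX21} proved this with the constant $\sqrt{2/\pi}-o(1)$. Chakraborty~\cite{Ch26} recently increased the constant slightly, by showing that the expected number of collisions of a random subset is bounded below near that threshold. Theorem~\ref{thm:main} shows that this expectation can be $\exp(-\Omega(D^2))$ when the weights are at most $D2^N/\sqrt N$ and $D$ is large.

The conjecture $f(N)=\Omega(2^N)$ was disproved by GPT-6 Astra, as reported in~\cite{AB26}. Alexeev~\cite{Al26} then obtained $f(N)=O(2^N/N^{1/3})$, and Costa~\cite{Co26} presents and adapts his method. Our Lemma~\ref{lem:embed} is a modular version of Alexeev's reduction, which adds a common large term to a list of residues and pads with powers of two. The idea of using coalescence to make a cyclic computation have a unique solution comes from Benjamini, Schramm and Wilson~\cite{BSW05}, who applied it to Boolean functions.

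Exactly distinct sums for moduli near $2^N$ were studied by Cambie et al.~\cite{CGKL25}. The question of almost distinct modular sums appears in recent notes of Johnson~\cite{J26}. We know those notes only by their titles, and so cannot compare bounds with them.

\medskip\noindent\textbf{Additional Notation.}
Coordinates are numbered from $0$, and $|x|$ is the number of ones in a binary vector $x$. The \emph{overlap} of $a\in\Z^N$ is
\[
\ov(a)=2^{-N}\,\#\bigl\{(x,x')\in(\{0,1\}^N)^2:\ x\ne x',\ \ip ax\equiv\ip a{x'}\pmod{2^N}\bigr\}.
\]
It is an upper bound on the probability that a uniform $x$ shares its residue with another vector.

\section{Label Inference from Raw Scores}

All our attacks use the following weights.

\begin{theorem}\label{thm:main}
For every $N\ge1$ and $\delta\in(0,1)$ there is a vector $a$ of $N$ positive integers with
\[
\max_i a_i\le47\cdot2^N\sqrt{\frac{\log_2(16/\delta)}N}
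\qquad\text{and}\qquad \ov(a)\le\delta .
\]
In polynomial time one can construct $a$, and can list all $x\in\{0,1\}^N$ with a given value of $\ip ax\bmod2^N$.
\end{theorem}

We prove this in the next two subsections.

\subsection{Almost Distinct Sums within One Residue Class}

Fix an integer $m\ge2$ and a power of two $T$, and put
\[
B=2^m,\qquad L=B-1,\qquad n=mT,\qquad Q=2^n-1 .
\]
We divide the positions $i\ge0$ into consecutive \emph{blocks} of length $m$, and define
\[
U_i=2^{\,m-(i\bmod m)}-L,\qquad b_i=2^iU_i,\qquad b=(b_0,\dots,b_{n-1}).
\]
The sequence $U_i$ has period $m$. The following properties are immediate.
\begin{enumerate}
\item[(P1)] $U_i$ is odd and $|U_i|<L$.
\item[(P2)] $b_i\equiv1\pmod L$, because $b_i+2^iL$ is a power of $B$.
\item[(P3)] For $0\le j<m$ we have $2^jU_j=B-2^jL\equiv2^j\pmod B$.
\end{enumerate}
By (P1), the exact power of two dividing $b_i$ is $2^i$. Hence $x\mapsto\ip bx\bmod2^n$ is a bijection from $\{0,1\}^n$ to $\Z/2^n\Z$. It can be inverted by finding $x_0,x_1,\dots$ in turn. We will show that the sums remain almost distinct modulo $Q$, which is a multiple of $L$.

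\begin{definition}[Carry process]
Given bits $x_0,x_1,\dots$ and an integer $R$, set $R_0=R$ and
\[
\varepsilon_i=\begin{cases}0&\text{if $R_i$ is even},\\ 1-2x_i&\text{if $R_i$ is odd},\end{cases}
\qquad
R_{i+1}=\frac{R_i+\varepsilon_iU_i}2 .
\]
Position $i$ is a \emph{flip} if $\varepsilon_i\ne0$. For $x\in\{0,1\}^n$ we write $x^R=(x_i+\varepsilon_i)_{i<n}\in\{0,1\}^n$ and $F_x(R)=R_n$.
\end{definition}

Every $R_i$ is an integer, and a carry that reaches zero stays there. By induction,
\begin{equation}\label{eq:carry}
R+\sum_{j<i}\varepsilon_jb_j=2^iR_i .
\end{equation}
Thus $x^R$ is the unique binary vector with $\ip b{x^R}\equiv\ip bx-R\pmod{2^n}$, and
\begin{equation}\label{eq:F}
2^nF_x(R)=R+\ip b{x^R-x}.
\end{equation}
It follows that $x^R$ is uniform when $x$ is uniform, and that $(x^R)^1=x^{R+1}$. Together with~\eqref{eq:F}, the last identity gives
\begin{equation}\label{eq:cocycle}
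F_x(R+1)-F_x(R)=F_{x^R}(1).
\end{equation}

Let $C(x)$ be the number of $x'\in\{0,1\}^n\setminus\{x\}$ with $\ip b{x'}\equiv\ip bx\pmod Q$. Our first lemma bounds its mean in terms of a single carry.

\begin{lemma}\label{lem:fixed}
For uniform $x\in\{0,1\}^n$ we have $\E\,C(x)\le2L\cdot\Pr[F_x(1)\ne0]$.
\end{lemma}

\begin{proof}
Suppose that $\ip b{x'-x}=QR$ for an integer $R$. By (P1) we have $\sum_{i<n}|b_i|<LQ$, so $|R|<L$. Also $R+\ip b{x'-x}=2^nR$. Therefore $x'=x^R$, and~\eqref{eq:F} gives $F_x(R)=R$.

Consequently $1+C(x)$ is at most the number of fixed points of $F_x$ in $\{-L+1,\dots,L-1\}$. This is at most the number of distinct values that $F_x$ takes on that interval. Hence
\[
C(x)\le\#\{R:\ -L+1\le R\le L-2,\ F_x(R+1)\ne F_x(R)\}.
\]
By~\eqref{eq:cocycle} and the uniformity of $x^R$, each of these $2L-2$ events has probability $\Pr[F_x(1)\ne0]$.
\end{proof}

We next bound the lifetime of a carry. Run the process on an infinite sequence of independent fair bits, and call block $t$ \em{}\emph{live} if $R_{tm}\ne0$.

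\begin{lemma}\label{lem:life}
Let $0<|R|<L$, and let $\rho\in\{1,\dots,L-1\}$ be the residue of $R$ modulo $L$. The expected number of live blocks is at most $17\rho(L-\rho)/m$.
\end{lemma}

\begin{proof}
By (P1) and induction, $|R_i|<L$ for all $i$. Put $h_i=\rho+\sum_{j<i}\varepsilon_j$. Reducing~\eqref{eq:carry} modulo $L$ and using (P2), we get
\begin{equation}\label{eq:height}
h_i\equiv2^iR_i\pmod L .
\end{equation}
Since $L$ is odd and $|R_i|<L$, we have $R_i=0$ exactly when $L$ divides $h_i$.

Apply~\eqref{eq:carry} to the process restarted at block $t$. By (P3),
\begin{equation}\label{eq:block}
R_{tm}\equiv-\sum_{j<m}\varepsilon_{tm+j}2^j\pmod B .
\end{equation}
A live block has $0<|R_{tm}|<B$, so it contains at least one flip.

Whether position $i$ is a flip is determined by $x_0,\dots,x_{i-1}$. If it is a flip, then $\varepsilon_i=1-2x_i$ is a fair sign independent of the past. So $h$, observed only at the flips, is a simple random walk started at $\rho$ and stopped on reaching $0$ or $L$. We use two standard gambler's ruin formulas. The expected number of steps is $\rho(L-\rho)$. The expected number of visits to a point $0<y<L$, counting time zero, is
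\[
\frac{2\min(\rho,y)\,(L-\max(\rho,y))}L\le\frac{2\rho(L-\rho)}L .
\]

It remains to convert steps of the walk into blocks. Call an integer in $(-L,L)$ \emph{thin} if it is congruent modulo $B$ to $\sum_{j<m}\eta_j2^j$ for some $\eta\in\{-1,0,1\}^m$ with at most $m/8$ nonzero entries. The number of such $\eta$ is at most
\[
\sum_{k=0}^m\binom mk2^k\,16^{m/8-k}=\Bigl(\tfrac98\sqrt2\Bigr)^m\le1.6^m .
\]
Each class modulo $B$ meets $(-L,L)$ at most twice, so at most $2\cdot1.6^m$ integers are thin. We count the two types of live block separately.

If $R_{tm}$ is not thin, then block $t$ contains more than $m/8$ flips, by~\eqref{eq:block}. The expected number of such blocks is at most $8\rho(L-\rho)/m$.

If $R_{tm}$ is thin and nonzero, then~\eqref{eq:height} and $2^{tm}\equiv1\pmod L$ place $h_{tm}$ in a fixed set of at most $2\cdot1.6^m$ points of $(0,L)$. Different live blocks begin at different times of the walk, because each contains a flip. The expected number of such blocks is therefore at most $4\cdot1.6^m\rho(L-\rho)/L$.

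Finally, $L\ge\frac34\,2^m$, and $m\cdot0.8^m\le1.64$ for every positive integer $m$. Thus $4\cdot1.6^m/L\le9/m$. Adding the two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:collide}
If $n\ge10L^2$, then $\E\,C(x)\le16\cdot2^{-n/(10L^2)}$.
\end{lemma}

\begin{proof}
Let $T_0=\lceil9L^2/m\rceil$, so that $T_0\le10L^2/m\le T$. We apply Markov's inequality to Lemma~\ref{lem:life}. From any carry in $(-L,L)$, the probability of being nonzero after $T_0$ blocks is at most $17L^2/(4mT_0)\le1/2$. From the carry $1$, it is at most $17L/(mT_0)\le2/L$.

The carries at block boundaries form a time-homogeneous Markov chain on $(-L,L)$, and zero is absorbing. Therefore
\[
\Pr[F_x(1)\ne0]\le\frac2L\,2^{1-\lfloor T/T_0\rfloor}\le\frac8L\,2^{-n/(10L^2)} .
\]
Lemma~\ref{lem:fixed} now gives the result.
\end{proof}

\subsection{Single-Query Label Inference with Polynomial-time Adversary}

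We now replace the numbers $b_i$ by small positive weights. Let
\[
q=Q/L=1+B+\dots+B^{T-1}.
\]
Then $q\equiv T\pmod L$. Since $T$ is a power of two and $L$ is odd, $\gcd(q,L)=1$.

Let $p$ be an integer with $2^p\ge nQ$, and put $N=n+p$ and $M=2^N$. For $0\le i<n$, let $a_i$ be the unique integer satisfying
\begin{equation}\label{eq:a}
M/L\le a_i<M/L+q,\qquad La_i\equiv M+b_i\pmod q .
\end{equation}
For $0\le j<p$, let $a_{n+j}=2^jq$. All these weights are positive and at most $2M/L$.

For $i<n$ write $d_i=La_i-M$. Then $0\le d_i<Q$ and $d_i\equiv b_i\pmod q$. We identify a vector in $\{0,1\}^N$ with a pair $(x,y)$, where $x$ consists of its first $n$ bits and $y\in[0,2^p)$ is the integer encoded by the others. Its subset sum is $S(x,y)=\sum_{i<n}a_ix_i+qy$.

\begin{lemma}\label{lem:embed}
Let $r\in[0,M)$ be the residue of $S(x,y)$ modulo $M$, and write $Lr=\alpha M+\beta$ with $0\le\beta<M$. Then
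\[
\beta=\ip dx+Qy,\qquad \ip bx\equiv\alpha\pmod L,\qquad \ip bx\equiv\beta\pmod q .
\]
Consequently $\ov(a)\le\E\,C(x)$.
\end{lemma}

\begin{proof}
We have $L\,S(x,y)=M|x|+\ip dx+Qy$, and
\[
0\le\ip dx+Qy<nQ+2^pQ\le2^p(Q+1)=M .
\]
Since $Lr\equiv L\,S(x,y)\pmod{LM}$, this gives $\beta=\ip dx+Qy$ and $\alpha\equiv|x|\pmod L$. The first congruence in the statement follows from (P2). The second follows from $q\mid Q$ and $d_i\equiv b_i\pmod q$.

By the Chinese remainder theorem, $r$ determines $\ip bx$ modulo $Lq=Q$. Moreover, $r$ and $x$ together determine $y$. So at most $C(x)$ other pairs have the same residue as $(x,y)$.
\end{proof}

The lemma gives the following decoder.

\medskip\noindent\textbf{Algorithm 1} (List all subsets with a given residue $r$).
\begin{enumerate}
\item Divide $Lr$ by $M$, obtaining the quotient $\alpha$ and the remainder $\beta$.
\item Find $\gamma\in[0,Q)$ with $\gamma\equiv\alpha\pmod L$ and $\gamma\equiv\beta\pmod q$.
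\item For each integer $j$ with $-L\le j<L$, find the unique $x\in\{0,1\}^n$ with $\ip bx\equiv\gamma+jQ\pmod{2^n}$, and set $y=(\beta-\ip dx)/Q$.
\item Return the pairs $(x,y)$ in which $y$ is an integer in $[0,2^p)$ and $S(x,y)\equiv r\pmod M$.
\end{enumerate}

Since $|\ip bx|<LQ$ for every $x$, Step 3 encounters every solution. The list has at most $2L$ entries, and the running time is polynomial in $N$ and $L$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Lambda=\log_2(16/\delta)$ and $X=\sqrt{N/(60\Lambda)}$. Since $6\sqrt{60}<47$, it suffices to find weights of size at most $6\cdot2^N/X$. If $X<3$, take the powers of two $a_i=2^i$.

Otherwise, choose the largest $m$ with $L=2^m-1\le X$. Then $m\ge2$ and $3L\ge2L+1>X$. Choose the largest power of two $T$ with $n=mT\le N/3$. It exists because $m\le L^2\le N/3$. By maximality,
\[
n>N/6\ge10L^2\Lambda .
\]
Let $p=N-n$. Then $p\ge2n$, so $2^p\ge nQ$ and the construction above applies. Its weights are at most $2M/L\le6\cdot2^N/X$. Lemmas~\ref{lem:embed} and~\ref{lem:collide} give $\ov(a)\le16\cdot2^{-\Lambda}=\delta$. Since $L\le\sqrt N$, both the construction and Algorithm 1 take polynomial time.
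\end{proof}

For a small example, take $m=T=2$ and $p=6$. Then $b=(1,-2,4,-8)$, and the ten weights are
\[
345,\ 344,\ 346,\ 342,\ 5,\ 10,\ 20,\ 40,\ 80,\ 160 .
\]
The only collision of $b$ modulo $15$ is $1+4\equiv-2-8$. The weights produce $961$ of the $1024$ residues.

Random signs turn this statement about most subsets into a guarantee for every labeling.

\begin{corollary}\label{cor:attack}
There is a polynomial-time single-query attack on wrapped scores with failure probability at most $\delta$ and range at most $47\cdot2^N\sqrt{\log_2(16/\delta)/N}$. It detects its failures and never outputs a wrong labeling.
\end{corollary}

\begin{proof}
Choose $s\in\{0,1\}^N$ uniformly and submit $w_i=(1-2s_i)a_i$. Then
\[
\ip a{\sigma\oplus s}=\ip w\sigma+\ip as .
\]
The adversary can therefore list all binary vectors with the same residue as $\sigma\oplus s$. For every fixed $\sigma$ this vector is uniform, so the list has just one entry with probability at least $1-\delta$. In that case the adversary recovers $\sigma$. Otherwise it reports failure.
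\end{proof}

\subsection{Extension to the Multiclass Case}

Now let the labels lie in $\{0,\dots,K-1\}$. A raw query consists of tables $A_i:\{0,\dots,K-1\}\to\Z$. For a unit $\lambda>0$, the predictions $u_{i,k}\propto e^{-\lambda A_i(k)}$ have log-loss equal to a known constant plus $(\lambda/N)\sum_iA_i(\sigma_i)$. The wrapped score is $\sum_iA_i(\sigma_i)\bmod K^N$. The range is the largest difference between two entries of the same table. For $K=2$ this is equivalent to the previous model.

\begin{theorem}\label{thm:multi}
For every even $K$, there is a polynomial-time single-query attack on wrapped scores with failure probability at most $\delta$ and range at most $94K^N\sqrt{\log_2(16/\delta)/N}$.
\end{theorem}

\begin{proof}
Let $J=K/2$. With $a$ from Theorem~\ref{thm:main} and uniform $s\in\{0,1\}^N$, submit
\[
A_i(k)=J^Na_i\,\bigl(\lfloor k/J\rfloor\oplus s_i\bigr)+J^i\,(k\bmod J).
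\]
The range is at most $2J^N\max_ia_i$. Divide the wrapped score by $J^N$. The remainder is $\sum_iJ^i(\sigma_i\bmod J)$, which gives every $\sigma_i\bmod J$. The quotient is $\ip ax\bmod2^N$, where $x_i=\lfloor\sigma_i/J\rfloor\oplus s_i$. The vector $x$ is uniform, so it is recovered with probability at least $1-\delta$.
\end{proof}

\subsection{Optimality of Single-Query Inference}

The next bound applies to all adversaries, whatever their running time.

\begin{theorem}\label{thm:tight}
Let $K\ge2$ and $2^{-N}\le\delta\le1/4$. Every single-query attack on wrapped scores with failure probability at most $\delta$ has range
\[
W\ge\frac{K^N}\pi\sqrt{\frac{\ln(1/(2\delta))}N}.
\]
\end{theorem}

\begin{proof}
Put $M=K^N$ and $\theta=\pi W/M$. If $\theta>1$, the claim follows from $\ln(1/(2\delta))\le N$. So assume $\theta\le1$.

By averaging, we can fix the coins so that the attack succeeds on at least $(1-\delta)M$ labelings. These labelings have different scores. Let $\nu(r)$ be the number of labelings with score $r\in\Z/M\Z$. Then $\nu$ vanishes at no more than $\delta M$ residues. Since $\sum_r(\nu(r)-1)=0$, we have $\sum_r|\nu(r)-1|\le2\delta M$. With $\zeta=e^{2\pi\mathrm i/M}$, it follows that
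\[
\prod_{i<N}\Bigl|\frac1K\sum_k\zeta^{A_i(k)}\Bigr|
=\frac1M\Bigl|\sum_r(\nu(r)-1)\zeta^r\Bigr|\le2\delta .
\]
For each $i$, the points $\zeta^{A_i(k)}$ lie in an arc of angle $2\theta$. Their average therefore has modulus at least $\cos\theta\ge1-\theta^2/2\ge e^{-\theta^2}$. Hence $e^{-N\theta^2}\le2\delta$, which is the claim.
\end{proof}

Theorems~\ref{thm:multi} and~\ref{thm:tight} match up to an absolute constant for every even $K$. For $K=2$ we can state the conclusion without reference to labels.

\begin{corollary}\label{cor:order}
Let $W(N,\delta)$ be the least possible maximum of $N$ positive integers whose subset sums occupy at least $(1-\delta)2^N$ residues modulo $2^N$. Uniformly for $2^{-N}\le\delta\le1/4$,
\[
W(N,\delta)=\Theta\Bigl(2^N\sqrt{\log(1/\delta)/N}\Bigr).
\]
\end{corollary}

\begin{proof}
If $\ov(a)\le\delta$, then at least $(1-\delta)2^N$ subsets have a residue of their own. So Theorem~\ref{thm:main} gives the upper bound. The proof of Theorem~\ref{thm:tight} uses only the number of unoccupied residues, and so gives the lower bound.
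\end{proof}

\section{Label Inference from Noised Scores}

We return to real logits and to scores that are accurate only to within $\tau$. When counting bit operations we take $\tau$ to be rational.

\begin{theorem}\label{thm:noise}
For all $\tau>0$ and $\delta\in(0,1)$, there is a polynomial-time single-query attack in the noised model with failure probability at most $\delta$ and range at most
\[
141\,\tau\,2^N\sqrt{N\log_2(16/\delta)} .
\]
\end{theorem}

\begin{proof}
Draw $w$ as in Corollary~\ref{cor:attack} and submit $z=3N\tau w$. By~\eqref{eq:loss}, the reported score $\ell$ is within $\tau$ of $c(z)-3\tau\ip w\sigma$.

Compute a number $\tilde c$ within $\tau/4$ of $c(z)$. This takes polynomial time, since $\ln(1+e^t)=\max(t,0)+\ln(1+e^{-|t|})$. The number $(\tilde c-\ell)/(3\tau)$ is within $5/12$ of the integer $\ip w\sigma$. Rounding recovers that integer whatever the noise was, and Corollary~\ref{cor:attack} applies.
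\end{proof}

\noindent\textbf{Optimality under Noise.}
The following is the variance argument of Erd\H{o}s and Moser~\cite{E56}, in a form that allows failure.

\begin{theorem}\label{thm:count}
Every single-query attack in the noised model with failure probability at most $1/2$ has range $Z\ge\tau\sqrt N\,(2^{N-2}-2)$.
\end{theorem}

\begin{proof}
Let the server round each score to a nearest multiple of $2\tau$. Take $\sigma$ uniform, and fix coins for which the attack succeeds with probability at least $1/2$. The true score has variance at most $Z^2/(4N)$. By Chebyshev's inequality, it lies within $Z/\sqrt N$ of its mean with probability at least $3/4$.

Scores in this interval produce at most $Z/(\tau\sqrt N)+2$ different reports. Each report leads to success on at most one labeling. Hence
\[
\frac12\le\frac14+2^{-N}\Bigl(\frac Z{\tau\sqrt N}+2\Bigr).\qedhere
\]
\end{proof}

\noindent\textbf{Extension to Other Noise Models.}
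Suppose that the noise is random and exceeds $\tau$ in absolute value with probability at most $\delta'$. Then the attack of Theorem~\ref{thm:noise} fails with probability at most $\delta+\delta'$. The same rounding argument, with the unit $\lambda=3N\tau$, carries Theorem~\ref{thm:multi} over to noised multiclass scores.

\section{Conclusion}

We determined the range needed for single-query inference from wrapped scores up to a constant factor, at every failure probability from $2^{-N}$ to $1/4$. For full noised scores, the same attack comes within a factor $O(\sqrt{\log(1/\delta)})$ of the counting bound.

The remaining question is whether full scores allow a better dependence on $\delta$. Our bound meets Alexeev's error-free bound when $\log(1/\delta)$ has order $N^{1/3}$. This suggests that the optimal range for full raw scores has order
\[
2^N\min\Bigl\{\sqrt{\log(1/\delta)/N},\ N^{-1/3}\Bigr\}.
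\]
We have not proved the lower bound in this conjecture. It would imply $f(N)=\Theta(2^N/N^{1/3})$.

\begin{thebibliography}{99}

\bibitem{AB26} T.~Adamczewski and T.~F.~Bloom. FrontierMath Erd\H{o}s. arXiv:2609.25050, 2026.

\bibitem{A21} A.~Aggarwal, S.~P.~Kasiviswanathan, Z.~Xu, O.~Feyisetan and N.~Teissier. Label inference attacks from log-loss scores. \emph{ICML}, 2021. arXiv:2105.08266.

\bibitem{A22} A.~Aggarwal, S.~P.~Kasiviswanathan, Z.~Xu, O.~Feyisetan and N.~Teissier. Reconstructing test labels from noisy loss functions. \emph{AISTATS}, 2022. arXiv:2107.03022.

\bibitem{Al26} B.~Alexeev. Reflected layers and a cube-root saving for distinct subset sums. Exposition, 2026. \texttt{github.com/plby/lean-proofs}, file \texttt{pdf/Erdos1b.pdf}.

\bibitem{BSW05} I.~Benjamini, O.~Schramm and D.~B.~Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. \emph{STOC}, 2005.

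\bibitem{CGKL25} S.~Cambie, J.~Gao, Y.~Kim and H.~Liu. The Erd\H{o}s distinct subset sums problem in a modular setting. \emph{Acta Arith.} 217 (2025), 295--307.

\bibitem{Ch26} S.~Chakraborty. Breaking the Gaussian barrier for subset sums. arXiv:2612.41269, 2026.

\bibitem{Co26} S.~Costa. A quantitative bound for the Erd\H{o}s--S\'ark\"ozy problem. arXiv:2609.06303, 2026.

\bibitem{DN03} I.~Dinur and K.~Nissim. Revealing information while preserving privacy. \emph{PODS}, 2003.

\bibitem{DFX21} Q.~Dubroff, J.~Fox and M.~W.~Xu. A note on the Erd\H{o}s distinct subset sums problem. \emph{SIAM J. Discrete Math.} 35 (2021), 322--324.

\bibitem{E56} P.~Erd\H{o}s. Problems and results in additive number theory. \emph{Colloque sur la Th\'eorie des Nombres, Bruxelles, 1955}, 127--137, 1956.

\bibitem{J26} Johnson. How small can the largest coin be when almost all modular subset sums are distinct?; and Sharp decay of a binary carry and smaller coins for almost-distinct modular subset sums. Cited in arXiv:2612.47194.

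\bibitem{W18} J.~Whitehill. Climbing the Kaggle leaderboard by exploiting the log-loss oracle. arXiv:1707.01825, 2017.

\end{thebibliography}
\end{document}
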